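# Lower bounds and a relaxation threshold for averaging projection schemes that seek a best approximation pair for two linearly regular intersections of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disjoint sets in a Euclidean space are given, each a linearly regular intersection of at most $m\ge2$ closed and convex sets. We ask how fast a best approximation pair can be approached by schemes which use only convex combinations and relaxed projections onto the individual sets, with relaxation parameters at most $\Lambda\ge 1$. The error of a pair is the largest of its two infeasibilities and its excess distance. For normalized problems with a fixed regularity constant $\kappa\ge\sqrt{2m}$, the optimal worst-case error after $N$ rounds of projections has order $N^{-1/2}$ if $\Lambda<m$, order $N^{-2/3}$ if $\Lambda=m=2$, and order $N^{-1}$ if $\Lambda>m$. If $\Lambda=m\ge3$, it lies between the orders $N^{-3/4}$ and $N^{-2/3}$. The lower bounds allow parameters chosen with full knowledge of the sets. As a consequence, on bounded problems of this kind and with suitable steering parameters, the alternating simultaneous HLWB algorithm of Censor, Mansour and Reem is within a logarithmic factor of the best scheme with $\Lambda=1$. We also give three fixed ellipsoids in $\mathbb R^3$, and an open set of starting points, for which every scheme with $\Lambda=1$ stays at distance at least $c/N$ from the solution.

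## 1. Introduction

### 1.1. Background:

We study the cost of finding a best approximation pair, that is, a pair $(a,b)\in A\times B$ with $\|a-b\|=\operatorname{dist}(A,B)$, when $A=\bigcap_{i=1}^I A_i$ and $B=\bigcap_{j=1}^J B_j$ are disjoint and only the projections onto the sets $A_i$ and $B_j$ are available. The method of Cheney and Goldstein [9] needs the projections onto $A$ and $B$ themselves. For polyhedra, Aharoni, Censor and Jiang [1] replaced these by longer and longer sweeps of the Halpern–Lions–Wittmann–Bauschke (HLWB) iteration. Censor, Mansour and Reem [6] treated compact convex sets with a unique best approximation pair by an alternating simultaneous version, the A-S-HLWB algorithm; see [8] for an extension to tuples. Their theorem is asymptotic, and [6, Section 7] asks for a rate.

Such an algorithm can be varied in many ways. One may change the weights, anchors, steering parameters, sweep lengths and the order of the sets, use older iterates, or replace projections by reflections. All these variants combine convex combinations with relaxed projections $\mathrm{Id}+\lambda(P_C-\mathrm{Id})$, $0\le\lambda\le\Lambda$. We call them *averaging schemes*, and we determine how much they can gain.

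We assume that both families are linearly regular. Each intersection is then well conditioned, and a point in it can be found at a linear rate. Our main result (Theorem 15 below) shows that a best approximation pair is much more expensive, and that the cost changes when $\Lambda$ reaches the bound $m$ on the number of sets in a family.

* If $\Lambda<m$, the optimal worst-case rate is $N^{-1/2}$. Averaged A-S-HLWB sweeps of equal length attain it. On bounded problems, the last iterates of the original algorithm attain it up to a logarithm (Theorem 7).
* If $\Lambda=m=2$, which is the case of reflections and two sets per family, the optimal rate is $N^{-2/3}$. If $\Lambda=m\ge3$, the exponent lies between $2/3$ and $3/4$, and we do not determine it.
* If $\Lambda>m$, the optimal rate is $N^{-1}$.

For $\Lambda\le m$ the hard problems are polyhedra in $\mathbb R^{m+1}$ which depend on $N$. They can be made compact and strictly convex, as in [6]. For $\Lambda=1$, Theorem 14 gives a single problem, formed by ellipsoids, on which the Cheney–Goldstein method converges linearly and no averaging scheme does.

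The closest earlier results that we know are the following. Bauschke, Singh and Wang [5] applied product-space methods to our problem and observed numerically that they can outperform the algorithm of [1]. Barros et al. [2] obtained rates under error bounds for a single Halpern run onto one intersection. Methods which interleave gradient steps with projections under linear regularity were studied by Nedić [15], among others. Pang [17] gave lower bounds for methods which project onto component sets. Like the classical bounds of [16], they use examples whose size is large compared with the number of steps.

Our bounds for $\Lambda\le m$ have another source. The dimension is fixed and nothing is hidden from the scheme, but the projections themselves push the iterates away from the solution. A drift among three sets in $\mathbb R^3$ also underlies the non-convergence example of Cominetti, Roshchina and Williamson [10] for one particular method. The impossibility theorems of Ryu [18] and of Malitsky and Tam [14] are related in spirit. They concern stationary splittings with little memory and give no rates, whereas we allow any memory and restrict the coefficients.

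### 1.2. Paper layout:

Section 2 defines the problems and the schemes. Section 3 gives the rate of the A-S-HLWB algorithm, and Section 4 gives a faster scheme for $\Lambda\ge m$. The hard problems are built in Section 5 and the ellipsoids in Section 6. Section 7 contains the main theorem, and Section 8 some open questions.

## 2. Preliminaries

Throughout, $\mathcal H$ is a Euclidean space and all given sets are nonempty, closed and convex. We write $d(x,C)$ for the distance from $x$ to $C$, $P_C$ for the projection onto $C$, and $B[x,r]$ for a closed ball. We put $P_C^\lambda:=\mathrm{Id}+\lambda(P_C-\mathrm{Id})$. We use the following standard facts [3]: $\langle x-P_Cx,c-P_Cx\rangle\le0$ for $c\in C$, and the gradient of $\frac12d(\cdot,C)^2$ is the nonexpansive operator $\mathrm{Id}-P_C$.

**Definition 1.** Let $\kappa\ge1$. A finite family $\{G_l\}$ with intersection $C\ne\emptyset$ is *$\kappa$-regular* if $d(x,C)\le\kappa\max_l d(x,G_l)$ for all $x$. For $m\ge2$, a problem of the class $\mathscr P(m,\kappa)$ consists of a space $\mathcal H$, a starting point $x^0$, and two $\kappa$-regular families $\mathcal A=\{A_i\}$ and $\mathcal B=\{B_j\}$ of at most $m$ sets each. Their intersections satisfy $\operatorname{dist}(A,B)=1$ and have a best approximation pair $(a,b)$ with $\|x^0-a\|\le1$. The *error* of a pair is
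$$E(x,y):=\max\{d(x,A),\ d(y,B),\ \|x-y\|-\operatorname{dist}(A,B)\}.$$

The error vanishes exactly at the best approximation pairs.

**Definition 2.** Given $\Lambda\ge1$, the points *reachable in $n$ rounds* form the set $K_n$, where $K_0:=\{x^0\}$ and
$$K_{n+1}:=\operatorname{conv}\{P_C^\lambda x\mid x\in K_n,\ C\in\mathcal A\cup\mathcal B,\ 0\le\lambda\le\Lambda\}.$$
An *averaging scheme* is any method whose output after $n$ rounds lies in $K_n$. We put
$$\mathcal E_N(m,\kappa,\Lambda):=\sup_{\mathscr P(m,\kappa)}\ \min_{x,y\in K_N}E(x,y).$$

**Remark 3.** A round may contain any number of parallel projections, so a lower bound on rounds is also a lower bound on projections. The algorithms of [1, 6], and string-averaging HLWB methods [7] with projections, are averaging schemes with $\Lambda=1$. Averaged compositions of reflections, as in [4], have $\Lambda=2$. General linear combinations, such as momentum terms or Dykstra's corrections, are not allowed.

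**Lemma 4.**

(i) *Let $\Omega_0\subseteq\dots\subseteq\Omega_N$ be convex sets with $x^0\in\Omega_0$. If $P_C^\Lambda(\Omega_n)\subseteq\Omega_{n+1}$ for all $C\in\mathcal A\cup\mathcal B$ and $n<N$, then $K_N\subseteq\Omega_N$.*

(ii) *Let $\operatorname{dist}(A,B)=1$, let $s$ be a linear functional of norm $1$, and let $\gamma\in(0,1]$. Suppose that $\|x'-y'\|\ge1+\gamma\min\{s(x'),s(y')\}$ on $A\times B$. Then $E(x,y)\ge\gamma/16$ whenever $s(x),s(y)\ge1/4$.*

*Proof.* Part (i) follows by induction, since $P_C^\lambda x\in[x,P_C^\Lambda x]$. For (ii), with $E=E(x,y)$, we have
$$1+3E\ge\|P_Ax-P_By\|\ge1+\gamma(1/4-E).\qquad\square$$

Unless stated otherwise, constants in $O(\cdot)$ depend only on $m$, $\kappa$ and $\Lambda$.

## 3. The rate of the A-S-HLWB algorithm

We use equal weights and the steering parameters $\tau_t:=2/(t+3)$; parameters of this type appear in [19]. For a family $\mathcal G=\{G_l\}_{l=1}^L$, the *sweep of length $n$* is $Q_{\mathcal G,n}x:=y_n$, where
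$$y_0:=x,\qquad y_{t+1}:=\tau_tx+(1-\tau_t)\frac1L\sum_{l=1}^LP_{G_l}y_t. \tag{3.1}$$

**Lemma 5.** *Let $\mathcal G$ be $\kappa$-regular, with $L\le m$ and intersection $C$. Put $\Gamma:=m\kappa^2$ and $r:=d(x,C)$. For $n\ge1$:*

(i) $\|y_n-x\|\le r$;

(ii) $d(y_n,C)\le4\Gamma r/n$;

(iii) $\|y_n-c\|^2\le\|x-c\|^2-(1-8\Gamma/n)r^2$ *for all $c\in C$.*

*Proof.* Let $f:=\frac1{2L}\sum_ld(\cdot,G_l)^2$. Then $2f\ge d(\cdot,C)^2/\Gamma$, and $\langle\nabla f(y),y-c\rangle\ge2f(y)$ for $c\in C$. Fix $t$ and write
$$\tau:=\tau_t,\qquad F(y):=\tfrac\tau2\|y-x\|^2+(1-\tau)f(y),\qquad g:=\nabla F(y_t).$$
Then $y_{t+1}=y_t-g$ and $\nabla F$ is nonexpansive. Therefore
$$F(y_{t+1})\le F(y_t)-\tfrac12\|g\|^2. \tag{3.2}$$
The inequality for $\nabla f$ gives, for $c\in C$,
$$F(y_t)+\langle g,c-y_t\rangle+\tfrac\tau2\|c-y_t\|^2\le\tfrac\tau2\|c-x\|^2-(1-\tau)f(y_t). \tag{3.3}$$

Take $c=P_Cx$ in (3.3) and complete the square. This yields
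$$\tfrac12\|g\|^2\ge\tau\big(F(y_t)+(1-\tau)f(y_t)-\tfrac\tau2r^2\big).$$
Hence, by (3.2),
$$F(y_{t+1})-\tfrac\tau2r^2\le(1-\tau)\big(F(y_t)-\tau f(y_t)-\tfrac\tau2r^2\big).$$
Put $\Phi_t:=\|y_t-x\|^2+tf(y_t)-r^2$. As $2(1-\tau)/\tau=t+1$, the last inequality says that $\Phi_{t+1}\le(1-\tau)(\Phi_t-f(y_t))$. Since $\Phi_0\le0$, we get $\Phi_n\le0$, which proves (i). With $e:=d(y_n,C)\ge r-\|y_n-x\|$ it also gives
$$\frac{ne^2}{2\Gamma}\le r^2-\|y_n-x\|^2\le2re,$$
which proves (ii).

For any $y$, with $e:=d(y,C)$, we have $\|y-x\|^2\ge r^2-2re$. Thus
$$\frac2\tau F(y)\ge r^2-2re+\frac{(t+1)e^2}{2\Gamma}\ge r^2\Big(1-\frac{2\Gamma}{t+1}\Big).$$
On the other hand, (3.2) and (3.3) imply
$$\|y_{t+1}-c\|^2\le(1-\tau)\|y_t-c\|^2+\tau\|x-c\|^2-2F(y_{t+1}).$$
So $D_t:=\|y_t-c\|^2-\|x-c\|^2+r^2$ satisfies $D_0=r^2$ and
$$D_{t+1}\le\frac{t+1}{t+3}D_t+\frac{4\Gamma r^2}{(t+1)(t+3)}.$$
Induction gives $D_t\le8\Gamma r^2/(t+2)$, and (iii) follows. $\square$

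> **Algorithm 1: The A-S-HLWB algorithm with sweep lengths $n_k$.**
>
> **Initialization:** Start at $x^0$.
>
> **Iterative step:** Put $x^{k+1}:=Q_{\mathcal A,n_k}x^k$ for even $k$, and $x^{k+1}:=Q_{\mathcal B,n_k}x^k$ for odd $k$.

**Remark 6.** The choice in [6] is $n_k=\lfloor k/2\rfloor+1$, and (3.1) is the anchored sweep of [6, Definition 19]. Formula (5.13) of [6] rewrites the sweep with the current point in place of the anchor, which in general is a different operator. Our upper bounds concern the anchored sweep. Our lower bounds cover both.

**Theorem 7.** *Apply Algorithm 1 to a problem in $\mathscr P(m,\kappa)$.*

(i) *Let $n_k=n\ge16\Gamma$ for all $k$. Let $(\bar x,\bar y)$ be the mean of the pairs $\{x^k,x^{k+1}\}$, $1\le k\le n$, each ordered with its odd-indexed member first. Then $\bar x,\bar y\in K_{n(n+1)}$ and $E(\bar x,\bar y)=O(1/n)$.*

(ii) *Let $n_k=\lfloor k/2\rfloor+1$, and suppose that $x^0$ and all the sets lie in a ball of radius $\rho$. For $l\ge2$, the points $x^{2l+1},x^{2l+2}$ lie in $K_{(l+1)(l+2)}$, and*
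$$E(x^{2l+1},x^{2l+2})=O\big((\log l)/l\big),$$
*with a constant which depends also on $\rho$.*

*Proof.* A sweep of length $n$ takes $n$ rounds, which gives the inclusions. Let $C_k:=A$ for even $k$ and $C_k:=B$ for odd $k$, and put $r_k:=d(x^k,C_k)$.

(i) Let $\varepsilon:=8\Gamma/n\le1/2$ and $o:=(a+b)/2$. Let $c\in\{a,b\}$ be the point which lies in $C_k$. By Lemma 5(i) and (iii),
$$\begin{aligned}\|x^{k+1}-o\|^2-\|x^k-o\|^2&=\|x^{k+1}-c\|^2-\|x^k-c\|^2+2\langle x^{k+1}-x^k,c-o\rangle\\&\le-(1-\varepsilon)r_k^2+r_k\le\frac1{1-\varepsilon}-r_k.\end{aligned}$$
Since $\|x^0-o\|\le3/2$, summation gives
$$S:=\sum_{k=0}^nr_k\le(n+1)(1+2\varepsilon)+9/4.$$
By convexity and Lemma 5(i) and (ii), we have $\|\bar x-\bar y\|\le S/n$ and $d(\bar x,A)+d(\bar y,B)\le\varepsilon S/n$. This proves (i).

(ii) We combine an inexact form of the five-point inequality of [11] with the suffix-averaging argument of [20]. All iterates stay in the ball. Lemma 5 gives $d(x^{k+1},C_k)=O(1/k)$, and therefore $r_{k+2}\le r_{k+1}+O(1/k)$.

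Let $u\in C_{k+1}$ and $v:=P_{C_k}u$. Parts (i) and (iii) of the lemma give $\langle x^k-x^{k+1},v-x^{k+1}\rangle\le O(1/k)$. Insert this in the identity
$$\|x^{k+1}-u\|^2=\|x^k-u\|^2+\|u-v\|^2-\|x^k-x^{k+1}+v-u\|^2+2\langle x^k-x^{k+1},v-x^{k+1}\rangle,$$
and apply Lemma 5(iii) to the next sweep. We obtain, uniformly in $u$,
$$r_{k+2}^2-d(u,C_k)^2\le\|x^k-u\|^2-\|x^{k+2}-u\|^2+O(1/k). \tag{3.4}$$

Put $h_j:=r_{2j+1}^2$. For $\lfloor l/2\rfloor\le i<l$, let $S_i$ be the mean of $h_{i+1},\dots,h_l$. Summing (3.4) over $k=2i+1,2i+3,\dots,2l-1$ gives, for $u\in A$,
$$S_i\le d(u,B)^2+\frac{\|x^{2i+1}-u\|^2}{l-i}+O(1/l).$$
The choice $u=a$ shows that $S_{\lfloor l/2\rfloor}\le1+O(1/l)$. The choice $u=P_Ax^{2i+1}$ shows that $S_i\le h_i+O(1/l)$. Since $S_i-S_{i-1}=(S_i-h_i)/(l-i+1)$, we conclude that
$$h_l=S_{l-1}\le1+O((\log l)/l).$$
Lemma 5(i) and (ii) complete the proof. $\square$

## 4. A faster scheme at and above the threshold

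Suppose that $\Lambda\ge m$. By repeating sets, we may assume that each family has exactly $m$ members. Given the number of rounds $N$, we use parameters $g\in(0,1/4]$ and $\chi\in\{0,g\}$, and put
$$\sigma:=\frac{1-2g}{m-1},\qquad c:=\frac{\sigma+\chi-g}m,\qquad\lambda:=\frac\sigma c.$$
If $\Lambda=m$, take $g=\chi=\frac14N^{-1/3}$, so that $\lambda=m$. If $\Lambda>m$, take $\chi=0$ and a fixed $g$ so small that $c>0$ and $\lambda\le\Lambda$.

> **Algorithm 2.**
>
> **Initialization:** Put $z_i=z_i'=x^0$ for $i=1,\dots,m$.
>
> **Iterative step:** Compute $\bar w:=\frac1m\sum_jP^2_{A_j}z_j$ and $\bar w':=\frac1m\sum_jP^2_{B_j}z_j'$. Update all the points simultaneously by
> $$z_i\leftarrow(1-\sigma-\chi+c)z_i+c\sum_{j\ne i}P^\lambda_{A_j}z_j+g\bar w',$$
> $$z_i'\leftarrow(1-\sigma-\chi+c)z_i'+c\sum_{j\ne i}P^\lambda_{B_j}z_j'+g\bar w.$$
>
> **Output:** The means $p$ and $p'$, over $N$ steps, of $(1-g)\bar w+g\bar w'$ and $g\bar w+(1-g)\bar w'$.

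The coefficients are nonnegative and sum to $1$, so $p,p'\in K_N$. The proof below identifies the scheme as a preconditioned Douglas–Rachford iteration [13] and then follows the usual ergodic analysis; compare [12].

**Proposition 8.** *On $\mathscr P(m,\kappa)$, the output of Algorithm 2 satisfies $E(p,p')=O(N^{-2/3})$ if $\Lambda=m$, and $E(p,p')=O(N^{-1})$ if $\Lambda>m$.*

*Proof.* Equip $\mathcal H^m\times\mathcal H^m$ with $1/m$ times the usual inner product. It is the orthogonal sum of three subspaces:

* $M_0$, the vectors $(v,\dots,v;v,\dots,v)$;
* $M_1$, the vectors $(v,\dots,v;-v,\dots,-v)$;
* $M_2$, the vectors both of whose blocks have mean zero.

Put $\theta:=\sigma+2\chi\in[\frac1{2m},1]$ and $\beta:=\chi/\theta\in[0,\frac12]$. Let $L$ act on these subspaces as multiplication by $1$, $1-2g$, $\beta$, and let $\Theta$ act as multiplication by $1$, $1$, $\theta$.

For $Z=(z_i;z_i')$, let $X$ be its projection onto $\mathbf C:=\prod A_i\times\prod B_i$, and put
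$$U:=Z-X,\qquad W:=X-U,\qquad G:=X-LW.$$
Denote components by small letters and block means by bars. The $i$-th component of $Z-\Theta G$ is
$$\begin{aligned}&z_i-\big[g\bar z+(1-2g)\bar u-g\bar w'\big]-\big[(\sigma+\chi)(z_i-\bar z)-\sigma(u_i-\bar u)\big]\\&\qquad=(1-\sigma-\chi)z_i+mc\bar z-\sigma\sum_{j\ne i}u_j+g\bar w'.\end{aligned}$$
The second block is symmetric. Hence the iterative step is $Z^+=Z-\Theta G$.

Let $X^\circ:=(a,\dots,a;b,\dots,b)\in\mathbf C$ and $\Psi(W):=\langle W-LW,LW-X^\circ\rangle$. The function $\Psi$ is convex, because the eigenvalues of $L$ lie in $[0,1]$. Since $G=U+W-LW$,
$$\langle G,Z-X^\circ\rangle=\langle U,X-X^\circ\rangle+\Psi(W)+\|G\|^2\ge\Psi(W)+\|G\|^2.$$
In the norm $\|Z\|_*^2:=\langle Z,\Theta^{-1}Z\rangle$ this gives
$$\|Z^+-X^\circ\|_*^2\le\|Z-X^\circ\|_*^2-2\Psi(W).$$
Sum over the $N$ steps and denote time averages by hats. We have $Z_N=Z_0-N\Theta\hat G$ and $\|Z_0-X^\circ\|\le3$, so Jensen's inequality yields
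$$\Psi(\hat W)+\tfrac12N\theta\|\hat G\|^2\le3\|\hat G\|.$$

The block means of $L\hat W$ are $p$ and $p'$. Let $\Delta:=p-p'$, and let $\tilde W$ be the $M_2$-component of $\hat W$. Then
$$\Psi(\hat W)=\frac g{1-2g}\langle\Delta,\Delta-(a-b)\rangle+\beta(1-\beta)\|\tilde W\|^2,$$
and $\langle\Delta,\Delta-(a-b)\rangle\ge\|\Delta\|^2-\|\Delta\|\ge\|\Delta\|-1$. Thus
$$\frac g{1-2g}(\|\Delta\|-1)+\frac\beta2\|\tilde W\|^2+\frac{N\theta}2\|\hat G\|^2\le3\|\hat G\|. \tag{4.1}$$

The point $\hat X=(p,\dots,p;p',\dots,p')+\beta\tilde W+\hat G$ lies in $\mathbf C$. Put $\varrho:=\beta\|\tilde W\|+\|\hat G\|$. Regularity gives $d(p,A),d(p',B)\le\kappa\sqrt m\,\varrho$, and hence $\|\Delta\|-1\ge-2\kappa\sqrt m\,\varrho$.

For $R:=(\beta\|\tilde W\|^2+N\|\hat G\|^2)^{1/2}$, inequality (4.1) now gives
$$R^2=O\big((N^{-1/2}+g\sqrt\beta)R\big).$$
Both choices of parameters satisfy $g^2\beta=O(1/N)$, so $R=O(N^{-1/2})$. It follows that $\|\hat G\|=O(1/N)$ and $\varrho=O(\sqrt{\beta/N}+1/N)$. By (4.1) again, $\|\Delta\|-1\le O(1/(gN))$. Substituting the parameters proves both claims. $\square$

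## 5. Problems which are hard for every averaging scheme

Write the points of $\mathbb R^m\times\mathbb R$ as $x=(\xi,s)$. Let $e_j$ be the unit vectors of $\mathbb R^m$, let $\mathbf 1:=\sum_je_j$, and put
$$h:=\frac1m\sum_j\xi_j,\qquad\mu:=\max_j\xi_j,\qquad q:=\mu-h\ge0.$$
A superscript $+$ or a subscript $p$ denotes the value of a quantity at a point $x^+$ or $p$. For $\omega\in(0,1)$ define
$$A_i:=\{(\xi,s)\mid\xi_i\le0,\ \ \xi_j\le\omega s\text{ for all }j\ne i\},\quad i=1,\dots,m,\qquad x^0:=(0,1). \tag{5.1}$$
Then $A=\{\mu\le\min(0,\omega s)\}$. If $d(x,A_i)\le\varrho$ for all $i$, then $x-\sqrt2\varrho(\mathbf 1,0)\in A$. So the family is $\sqrt{2m}$-regular, whatever $\omega$ is.

The family $\mathcal B$ will consist of one set, chosen so that $a=0$. Where $s\ge0$, the constraints $\xi_j\le\omega s$ are redundant for $A$. However, a projection which uses them increases $s$, and so undoes progress toward $a$.

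**Lemma 9.** *Let $s\ge0$ and $x^+:=P^\Lambda_{A_i}x$. There are $\alpha,\beta\ge0$ such that*
$$s^+=s+\Lambda\omega\alpha,\qquad h^+=h-\tfrac\Lambda m(\alpha+\beta),\qquad\mu^++\beta\le\mu+\omega s^+. \tag{5.2}$$
*If $\beta>0$, then $\beta\le\mu$ and $h\le q+\alpha+\omega s^+$. If $\Lambda=m=2$, then $q^+\le q+\omega s^+$.*

*Proof.* For $p:=P_{A_i}x$, the Karush–Kuhn–Tucker conditions give
$$x-p=\beta(e_i,0)+\sum_{j\ne i}\alpha_j(e_j,-\omega),$$
with nonnegative multipliers which vanish on inactive constraints. Put $\alpha:=\sum_j\alpha_j$. The two equalities in (5.2) follow, and $0\le s_p\le s^+$.

Since $\xi_j^+\le p_j\le\xi_j$ for every $j$, we have $\mu^+\le\min(\mu,\omega s^+)$. If $\beta>0$, then $p_i=0$, so $\beta=\xi_i\le\mu$. This proves the inequality in (5.2) both for $\beta=0$ and for $\beta>0$.

We also have $mh\le(m-1)\omega s^++\alpha+\beta$. If $\beta>0$, then $\beta\le q+h$, and the bound on $h$ follows.

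Finally let $\Lambda=m=2$ and, say, $i=1$. With $w:=\omega s_p$ we have $\xi_1^+=-|\xi_1|$ and $\xi_2^+=w-|\xi_2-w|$. Therefore
$$2q^+=|\xi_1^+-\xi_2^+|\le\big||\xi_1|-|\xi_2|\big|+2w\le2q+2\omega s^+.\qquad\square$$

**Proposition 10.** *Let $1\le\Lambda<m$, $\delta:=1-\Lambda/m$ and $N\ge1$. There is a problem of $\mathscr P(m,\sqrt{2m})$ in $\mathbb R^{m+1}$, with a unique best approximation pair, such that all $x,y\in K_N$ satisfy*
$$\|x-a\|\ge\frac14\qquad\text{and}\qquad E(x,y)\ge\frac{\delta}{256\,m^2\sqrt N}.$$

*Proof.* Use (5.1) and the half-space $B:=\{h\ge c+\gamma s\}$, where
$$\omega:=\frac1{4\sqrt N},\qquad\gamma:=\frac{\delta\omega}{4m^2},\qquad c:=\sqrt{1/m+\gamma^2}\le1.$$
The functional $h-\gamma s$ has norm $c$. On $A$ we have $\gamma s-h\ge\gamma|s|$, and so
$$d(x,B)=1+(\gamma s-h)/c\ge1+\gamma|s|.$$
The value $1$ is attained only at $a=0$. By Lemma 4(ii), it suffices to prove that $s\ge1/4$ on $K_N$.

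Let $\phi:=\frac\Lambda m\mu-h$. This function is convex, and $\phi\ge-\delta h$. The convex sets
$$\Omega(\nu):=\{1+\omega\phi\le\nu s,\ \ s\ge1/4\}$$
increase with $\nu$, and $x^0\in\Omega(1)$. Let $x\in\Omega(\nu)$ with $1\le\nu\le2$.

*A step onto $A_i$.* By (5.2), $s^+\ge s$ and $\phi^+\le\phi+\alpha+\omega s^+$. Hence
$$1+\omega\phi^+\le\nu s+\omega\alpha+\omega^2s^+\le(\nu+\omega^2)s^+,$$
that is, $x^+\in\Omega(\nu+\omega^2)$.

*A step onto $B$.* We may assume that $x\notin B$. Then $x^+=x+\Lambda t(\mathbf 1,-m\gamma)$, where
$$0<t\le c+\gamma s-h\le1+\gamma s+\phi/\delta.$$
We have $\phi^+=\phi-\Lambda\delta t$ and $s^+=s-\Lambda m\gamma t$. Since $\nu m\gamma\le\omega\delta$, the first inequality of $\Omega(\nu)$ is preserved. Moreover,
$$\Lambda m\gamma t\le\tfrac14\delta\omega t\le\tfrac14(\omega+\omega\gamma s+\omega\phi)\le\tfrac14\big(\tfrac14+\tfrac s4+2s-1\big).$$
Thus $s^+\ge\frac7{16}s+\frac3{16}>\frac14$, and $x^+\in\Omega(\nu)$.

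Since $N\omega^2\le1$, Lemma 4(i) gives $K_N\subseteq\Omega(2)$. $\square$

At $\Lambda=m$ the function $\phi$ no longer decreases in the direction $\mathbf 1$, and this argument gives nothing. We replace the half-space by a cone with a narrow facet, and we follow $h$ and $q$ on two different scales.

**Proposition 11.** *Let $\Lambda=m$ and $N\ge1$. There is a problem of $\mathscr P(m,\sqrt{2m})$ in $\mathbb R^{m+1}$, with a unique best approximation pair, such that all $x,y\in K_N$ satisfy $\|x-a\|\ge1/4$ and $E(x,y)\ge\varepsilon/(64m^2)$, where*
$$\varepsilon:=\tfrac18N^{-2/3}\ \text{ if }m=2,\qquad\varepsilon:=\tfrac1{16m}N^{-3/4}\ \text{ if }m\ge3.$$

*Proof.* If $m=2$, put $\omega:=\varepsilon$ and $\eta:=\frac14N^{-1/3}$. If $m\ge3$, put $\omega:=\eta:=\frac1{4m}N^{-1/2}$. In both cases
$$\varepsilon\le\omega\le\eta,\qquad m\eta^2\le\varepsilon\le\tfrac18,\qquad\Delta:=10\varepsilon^2/\eta+\eta\omega\le1/N. \tag{5.3}$$
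Let $c:=m^{-1/2}$ and $\gamma:=\varepsilon/(4m^2)$. Use (5.1) together with
$$B:=\{(\xi,s)\mid h\ge c+\gamma s,\ \ \xi_j\ge c-\eta s\text{ for all }j\}.$$
The functional $h$ has norm $c$. It satisfies $h\le0$ on $A$ and $h\ge c+\gamma|s|$ on $B$. The only point of $B$ with $h=c$ is $b=(c\mathbf 1,0)$. So $(0,b)$ is the unique best approximation pair, and Lemma 4(ii) applies. Again it suffices to prove that $s\ge1/4$ on $K_N$.

For $1\le\nu\le2$, let $\Omega(\nu)$ be the convex set defined by
$$\text{(a)}\quad1-\varepsilon h\le\nu s,\qquad\qquad\text{(b)}\quad1+\eta q\le(\nu+5\varepsilon)s.$$
By (b), $s\ge1/4$ on $\Omega(\nu)$. Hence these sets increase with $\nu$, and $x^0\in\Omega(1)$. By (5.3) and Lemma 4(i), it remains to show that a step from $x\in\Omega(\nu)$ ends at a point which satisfies (a) and (b) with $\nu+\Delta$ in place of $\nu$.

*A step onto $A_i$.* Here $s^+=s+m\omega\alpha$ and $h^+=h-\alpha-\beta$. If $m\ge3$, then $q^+\le q+\alpha+\omega s^+$ by (5.2), and $\eta\alpha\le s^+-s$. If $m=2$, then $q^+\le q+\omega s^+$. In both cases
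$$1+\eta q^+\le(\nu+5\varepsilon+\eta\omega)s^+,$$
which gives (b).

If $\beta=0$, then $1-\varepsilon h^+\le\nu s+\varepsilon\alpha\le\nu s^+$, which gives (a). Suppose that $\beta>0$. Then (a) and Lemma 9 imply
$$1-\varepsilon q\le\nu s+\varepsilon(\alpha+\omega s^+).$$
Take the convex combination of this inequality and (b) in which (b) has the weight $2\varepsilon/(\eta+\varepsilon)\le1$. The result is
$$1+\varepsilon q\le(\nu+10\varepsilon^2/\eta)s+\varepsilon(\alpha+\omega s^+).$$
Since $\beta\le\mu$, we have $-h^+\le q+\alpha$. Also $2\varepsilon\alpha\le s^+-s$. Therefore
$$1-\varepsilon h^+\le(\nu+10\varepsilon^2/\eta)s+2\varepsilon\alpha+\varepsilon\omega s^+\le(\nu+\Delta)s^+.$$

*A step onto $B$.* Write
$$p:=P_Bx=x+\sum_j\alpha_j(e_j,\eta)+t(\mathbf 1,-m\gamma)$$
with nonnegative multipliers, and put $\alpha:=\sum_j\alpha_j$. The point $x^+=x+m(p-x)$ has
$$s^+=s+m\eta\alpha-\varepsilon t/4,\qquad h^+=h+\alpha+mt.$$
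So (a) is preserved with the same $\nu$. The function $q$ is sublinear and invariant under translations along $\mathbf 1$, and $q(e_j)\le1$. If $t=0$, then $q^+\le q+m\alpha$, and (b) is preserved too.

Let $t>0$. Then $h_p=c+\gamma s_p$, and so $p_j\ge h_p-(\eta+\gamma)s_p$ for all $j$. It follows that $s_p\ge0$ and $q_p\le(m-1)(\eta+\gamma)s_p\le m\eta s_p$. Hence
$$q^+\le m\eta s_p+m\alpha.$$
Next, $h\le h_p-t\le1+\gamma s_p-t$. Inserting this in (a), and using $1\le\nu\le2$, we get
$$1\le\nu s^+-m\eta\alpha-\varepsilon t/2+\varepsilon+\varepsilon\gamma s_p.$$
Now use $m\eta^2+\varepsilon\gamma\le2\varepsilon$ and $s_p\le s^++t/4$. The last two displays give
$$1+\eta q^+\le(\nu+2\varepsilon)s^++\varepsilon.$$
In particular $s^+\ge(7/8)/(9/4)>1/3$. So $\varepsilon\le3\varepsilon s^+$, and (b) holds at $x^+$. $\square$

The next bound is an adaptation of the classical chain construction [16]. It is the only one in which the dimension grows with $N$.

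**Proposition 12.** *For all $\Lambda\ge1$ and $N\ge1$ there is a problem in $\mathscr P(2,\sqrt2)$ with $E\ge1/(7(N+1))$ on $K_N\times K_N$.*

*Proof.* Write points as $(\xi,z)\in\mathbb R^{N+1}\times\mathbb R$, and let $\xi_0$ denote the constant $(N+1)^{-1/2}$. For $i=1,2$, let $S_i$ be the affine subspace on which $\xi_j=\xi_{j-1}$ for all $j\in\{1,\dots,N+1\}$ with $j\equiv i\pmod2$. Put
$$A_i:=\{z+d(\xi,S_i)\le0\},\qquad B:=\{z\ge1\},\qquad x^0:=0.$$
Then $\operatorname{dist}(A,B)=1$, and $a=(\xi_0,\dots,\xi_0,0)$ has norm $1$. The defining functions are $\sqrt2$-Lipschitz, so lowering $z$ shows that the family is $\sqrt2$-regular.

The projection onto $A_i$ moves $\xi$ along the segment toward $P_{S_i}\xi$. By induction, $\xi_j=0$ on $K_n$ for $j>n$. For $x=(\xi,z)\in K_N$, the Cauchy–Schwarz inequality therefore gives
$$d(\xi,S_1)^2+d(\xi,S_2)^2\ge\frac12\sum_{j=1}^{N+1}(\xi_j-\xi_{j-1})^2\ge\frac1{2(N+1)^2}.$$
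If $E=E(x,y)$, then $z\ge1-d(x,B)\ge-2E$ and $z+d(\xi,S_i)\le\sqrt2E$ for both $i$. Thus $(2+\sqrt2)E\ge1/(2(N+1))$. $\square$

**Remark 13.** The problems of Propositions 10 and 11 can be brought into the setting of [6]. Intersect every set with $D:=B[x^0,\rho]$, where $\rho\ge3$. The best approximation pair does not change, and $E$ does not decrease.

The set $A$ contains the cone $\{\mu\le-|s|\}$. So $A\cap D$ contains a ball $B[v,r]$ with $r/\rho$ depending only on $m$. If $x$ is within $\varrho$ of each $A_i\cap D$, then $(rx+\varrho v)/(r+\varrho)\in A\cap D$. This classical argument shows that the new family is $(2\rho/r)$-regular.

If $\rho$ is so large that $K_N\subseteq D$, then $K_N$ does not change. For $\Lambda=1$ we may even take $\rho=3$. Indeed, a Lagrange multiplier for the ball constraint shows that $P_{C\cap D}x=P_Cx'$ for some $x'\in[x,x^0]$, so the new reachable sets are contained in the old ones.

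Finally, replace each truncated set $C$ by the compact and strictly convex set
$$\{x\mid d(x,C)^2+\varsigma\|x-x^0\|^2\le\varsigma\rho^2\}.$$
It lies between $C$ and $D$, and it decreases to $C$ as $\varsigma\downarrow0$. The regularity bound is kept. For fixed $N$, the sets $A$, $B$ and $K_N$ converge in the Hausdorff metric. So the lower bounds on $E$ persist, with an arbitrarily small change in the constants and in the normalization.

## 6. Three ellipsoids

The preceding problems depend on $N$. We now give one smooth problem which is hard for all $N$. In $\mathbb R^3$, with coordinates $(y,z,s)$, let
$$\psi:=\frac z3+\frac{y^2+z^2+s^2-zs}{200},\qquad c:=(0,1,0),$$
$$A_1:=\{\psi+y\le0\},\qquad A_2:=\{\psi-y\le0\},\qquad B:=B[c,1/2].$$
The set $A=A_1\cap A_2$ lies in $\{z\le0\}$, contains $0$, and has $-c$ as an interior point. The unique best approximation pair is $(a,b)=(0,c/2)$. Put $\zeta:=z+s$, $\sigma_n:=1/(1000(n+1))$, and
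$$\Omega_n:=\{x\mid\|x\|\le1,\ \ |y|\le\zeta,\ \ s\ge\sigma_n(1-z)\}.$$
These convex sets increase with $n$, contain $c$, and have nonempty interior.

**Theorem 14.** *For these ellipsoids, $\|P_AP_Bx-a\|\le\frac12\|x-a\|$ for all $x\in A$. In contrast, if $\Lambda=1$ and $x^0\in\Omega_0$, then*
$$\|x-a\|\ge\frac1{2000(N+1)}\qquad\text{for all }N\ge0\text{ and }x\in K_N.$$

*Proof.* On $A$ we have $P_B=\frac12(c+P_{B[c,1]})$, which gives the first claim.

Every $x\in\Omega_N$ satisfies $\sigma_N\le s+\sigma_Nz\le2\|x\|$. So it suffices to check the hypothesis of Lemma 4(i). Since $P_Bx\in[x,c]$, the operator $P_B$ preserves $\Omega_n$. By symmetry, it remains to show that $p:=P_{A_1}x\in\Omega_{n+1}$ for $x\in\Omega_n\setminus A_1$.

At a point of the unit ball with $s\ge0$ and $\zeta\ge0$, the quadratic form $y^2+z^2+s^2-zs$ is at most $\frac32(|y|+\zeta+2s)$. At such a point, therefore,
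$$\psi\le\zeta/3+(|y|+\zeta)/100. \tag{6.1}$$

Since $0\in A_1$, we have $\|p\|\le1$. Also $x=p+tv$, where $t>0$ and
$$v:=\nabla(\psi+y)(p)=\Big(1+\frac{y_p}{100},\ \ \frac13+\frac{2z_p-s_p}{200},\ \ \frac{2s_p-z_p}{200}\Big).$$
Thus $v_1\ge0.99$, both $v_2$ and $v_2+v_3$ lie in $[0.32,0.35]$, and $\|v\|\ge1$. By convexity and (6.1),
$$t\le t\|v\|^2\le\psi(x)+y\le1.36\,\zeta.$$
Consequently $\zeta_p\ge\zeta-0.35t\ge t/3$.

Write $\sigma:=\sigma_n$. If $s_p\ge2\sigma$, then $s_p\ge\sigma(1-z_p)$. Otherwise,
$$s_p-\sigma(1-z_p)\ge-t(v_3+\sigma v_2)=t\Big(\frac{\zeta_p-3s_p}{200}-\sigma v_2\Big)\ge t\Big(\frac t{600}-0.38\,\sigma\Big)\ge-22\sigma^2.$$
The relations $y_p+z_p/3\le0$ and $\|p\|\le1$ imply $z_p\le3/\sqrt{10}<0.95$. So in both cases
$$s_p\ge(\sigma-440\sigma^2)(1-z_p)\ge\sigma_{n+1}(1-z_p)\ge0.$$

Finally, $y_p-\zeta_p=y-\zeta-t(v_1-v_2-v_3)\le0$. If $y_p<0$, then $|y_p|=\psi(p)$, and (6.1) at $p$ gives $|y_p|\le\zeta_p$. Hence $p\in\Omega_{n+1}$. $\square$

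## 7. The relaxation threshold

We can now state the main result. The symbols $\asymp$ and $\lesssim$ hide positive constants which depend only on $m$, $\kappa$ and $\Lambda$.

**Theorem 15.** *Fix $m\ge2$, $\kappa\ge\sqrt{2m}$ and $\Lambda\ge1$. For all $N\ge1$, the optimal worst-case error $\mathcal E_N=\mathcal E_N(m,\kappa,\Lambda)$ of averaging schemes satisfies*
$$\begin{aligned}\mathcal E_N&\asymp N^{-1/2}&&\text{if }\Lambda<m,\\ \mathcal E_N&\asymp N^{-2/3}&&\text{if }\Lambda=m=2,\\ N^{-3/4}\lesssim\mathcal E_N&\lesssim N^{-2/3}&&\text{if }\Lambda=m\ge3,\\ \mathcal E_N&\asymp N^{-1}&&\text{if }\Lambda>m.\end{aligned}$$
*The upper bounds hold in every dimension and are achieved by explicit schemes whose coefficients do not depend on the geometry of the sets. For $\Lambda\le m$ the lower bounds hold already in $\mathbb R^{m+1}$, with a single set in $\mathcal B$ and a unique best approximation pair.*

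*Proof.* The lower bounds are Propositions 10, 11 and 12. For $\Lambda\ge m$ the upper bounds are Proposition 8. For $\Lambda<m$, apply Theorem 7(i) with the largest $n$ such that $n(n+1)\le N$. For the finitely many $N$ with $n<16\Gamma$, use $E(x^0,x^0)\le2$. $\square$

In particular, consider compact and strictly convex sets in a ball of radius $3$, with a regularity constant bounded in terms of $m$ as in Remark 13. Theorem 7(ii) gives the rate $N^{-1/2}\log N$ for the anchored algorithm of [6]. By Proposition 10 and Remark 13, no other arrangement of projections and convex combinations can improve this worst-case rate by more than the logarithm.

## 8. Concluding remarks and lines for further investigation

Three questions remain open here.

The first is the exact exponent for $\Lambda=m\ge3$. Our proof loses at one place: the last estimate of Lemma 9 is special to $m=2$, and without it we must take $\omega=\eta$.

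The second is whether the logarithm in Theorem 7(ii) is necessary.

The third concerns fixed problems. Theorem 14 excludes linear convergence on one smooth problem when $\Lambda=1$. It would be interesting to know whether the threshold $\Lambda=m$ also decides when averaging schemes can converge linearly on all smooth and strongly convex problems with linearly regular families.
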